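# On the sparsity of simultaneous universal solvers: a short proof of a sharp bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an $m\times n$ matrix of rank $r$, Machado, Fampa and Lee proved that extreme solutions of the linear program for a minimum 1-norm simultaneous universal least-squares/minimum-norm solver have at most $mn-(m-r)(n-r)$ nonzeros. We prove this in a few lines, by one dimension count from the definition of an extreme point. We also give short proofs of their two single-equation characterizations of generalized inverses. Finally, we show that the bound is sharp and that finding a sparsest such solver is NP-hard.

**Keywords** universal solver, Moore-Penrose properties, generalized inverse, sparsity, extreme point, linear programming

## 1 Introduction

Fix a matrix $A\in\mathbb R^{m\times n}$, and consider a problem whose remaining input is a vector $b\in\mathbb R^m$. A matrix $H\in\mathbb R^{n\times m}$ is a *universal solver* if $Hb$ solves the problem for each admissible $b$. The cost of applying $H$ grows with its number of nonzeros, so it is useful to bound that number. The solvers that concern us are described by the equations of Penrose.

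**Theorem 1 ([Pen55, Thm. 1]).** *For each $A\in\mathbb R^{m\times n}$, the system*

$$AHA=A,\tag{P1}$$
$$HAH=H,\tag{P2}$$
$$(AH)^\top=AH,\tag{P3}$$
$$(HA)^\top=HA\tag{P4}$$

*has exactly one solution $H$, the Moore-Penrose pseudoinverse $A^\dagger$.*

Properties P1+P3 say that $Hb$ minimizes $\|A\theta-b\|_2$ for every $b$. Properties P1+P4 say that $Hb$ is the shortest solution of $A\theta=b$ whenever a solution exists (see [BG74, Chap. 3]). So the solutions of P1+P3+P4 are the *simultaneous* universal solvers for these two problems. The main sparsity theorem of Machado, Fampa and Lee [MFL25, Thm. 19] is that, for $A$ of rank $r$, extreme solutions of the linear program (LP) minimizing the 1-norm of such a solver have at most

$$\beta:=mn-(m-r)(n-r)$$

nonzeros. Our main purpose is to give a simpler proof of this theorem.

**Literature Overview.** The use of linear programming to find sparse solutions of subsets of P1–P4 goes back to [FFL16]. [XFLP21] bounded the number of nonzeros of extreme solutions for P1+P3 and for P1+P2+P3, by calculating the ranks of the constraint matrices.

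[MFL25] followed that scheme for P1+P3+P4. Their proof first merges the three properties into one equation, using a structure theorem based on the singular-value decomposition (SVD). It then vectorizes that equation, diagonalizes the resulting Kronecker sum, counts the zero eigenvalues, and applies a lemma of [XFLP21] on extreme solutions.

The shortest alternative that we can assemble from the literature combines the same lemma with the classical parametrization of all solutions of P1+P3+P4. That parametrization follows from [BG74, Chap. 2], and [Sen26, Thm. 6] gives a recent direct proof. It requires showing that every solution of the homogeneous equations satisfies $AN=0$ and $NA=0$, and then determining all such $N$.

**Organization and Contributions.** In §2, we prove the sparsity theorem. Both routes above determine the rank of the constraints exactly. But an upper bound needs only a large enough supply of directions that preserve the constraints, and these can be written down by inspection. Our proof uses no SVD, Kronecker product, pseudoinverse, inner product, or description of the feasible region. Its two ingredients are standard: the directions are those of the classical parametrization, and the perturbation is the textbook one for extreme points (see, e.g., [BT97, §2.2]).

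The later sections are complements, and the proof in §2 does not depend on them. In §3, we give SVD-free proofs of the two single-equation characterizations [MFL25, Thms. 9 and 17]. In §4, we answer two questions from [MFL25, §5]: the bound $\beta$ is sharp, and sparsity maximization subject to P1+P3+P4 is NP-hard. The second question was first raised in [XFLP21]. In §5, we mention some questions that remain.

**Notation.** For a matrix $H$, we write $\|H\|_0$ for its number of nonzeros and $\|H\|_1$ for the sum of the absolute values of its entries. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$. We write $I_k$ for the identity matrix of order $k$, and $J$ for a matrix of ones. Throughout, $r$ is the rank of $A$. The columns of $K\in\mathbb R^{n\times(n-r)}$ form a basis of the kernel of $A$, and the columns of $L\in\mathbb R^{m\times(m-r)}$ form a basis of the kernel of $A^\top$. Matrices with no rows or no columns are allowed.

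## 2 Sparse simultaneous universal solvers

A simultaneous universal solver of least 1-norm is a solution of

$$\min\{\|H\|_1 : \text{P1+P3+P4}\}.$$

The standard linear-programming reformulation of this problem, in the variables $H^+,H^-\in\mathbb R^{n\times m}$, is

$$\min\{\langle J,H^++H^-\rangle : H^+-H^-\text{ satisfies P1+P3+P4},\ H^+\ge0,\ H^-\ge0\}.\tag{LP}$$

An *extreme solution* is an extreme point of the feasible region of (LP), whether or not it is optimal.

**Theorem 2 ([MFL25, Thm. 19]).** *Let $A\in\mathbb R^{m\times n}$ have rank $r$. Every extreme solution $(H^+,H^-)$ of (LP) has at most $mn-(m-r)(n-r)$ nonzeros in total. In particular, so does $H^+-H^-$.*

*Proof.* We have $AK=0$ and $L^\top A=0$. So adding a matrix $KWL^\top$ to $H$ changes neither $AH$ nor $HA$, and therefore preserves P1+P3+P4. Hence the equations of (LP) are preserved along every direction

$$\Delta=(M+KWL^\top,\ M),\qquad M\in\mathbb R^{n\times m},\quad W\in\mathbb R^{(n-r)\times(m-r)}.$$

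Because $K$ and $L$ have independent columns, $\Delta=0$ only when $M=0$ and $W=0$. So these directions form a vector space of dimension $d:=mn+(m-r)(n-r)$.

Suppose that a feasible point $x=(H^+,H^-)$ has fewer than $d$ zero entries. Asking $\Delta$ to vanish at those entries imposes fewer than $d$ homogeneous linear equations, so some $\Delta\ne0$ does vanish there. The other entries of $x$ are positive. Thus both points $x\pm\varepsilon\Delta$ are feasible for small $\varepsilon>0$, and $x$ is not extreme.

An extreme solution therefore has at most $2mn-d=mn-(m-r)(n-r)$ nonzeros. ∎

The proof uses only that the constraints are linear equations in the entries of $AH$ and $HA$. So the bound holds for every system of that kind.

Other choices of $L$ give the two upper bounds of [XFLP21, Prop. 3.1] by the same argument.

- The constraints P1+P3 involve only $AH$, so we may replace $L$ by $I_m$. The bound becomes $mn-(n-r)m=mr$.
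- The LP for P1+P2+P3 has the constraints P1+P3 and $HAA^\dagger=H$. Replace $L$ by a matrix whose columns form a basis of the range of $A$, so that $L^\top AA^\dagger=L^\top$. The bound becomes $mn-(n-r)r=mr+(m-r)(n-r)$.

## 3 Single-equation formulations

The first step of the proof in [MFL25] is the equivalence of (i) and (ii) below, with (ii) written in transposed form. Theorem 2 no longer needs this step, but it is of independent use. Items (iii) and (iv) are the classical descriptions (see [Sen26, Thm. 6 and Rem. 7]), which we use in §4.

**Theorem 3 (cf. [MFL25, Thm. 17]).** *The following are equivalent.*

- *(i) $H$ satisfies P1+P3+P4.*
- *(ii) $A^\top AH+HAA^\top=2A^\top$.*
- *(iii) $AH=AA^\dagger$ and $HA=A^\dagger A$.*
- *(iv) $H=A^\dagger+KWL^\top$ for some $W\in\mathbb R^{(n-r)\times(m-r)}$.*

*Proof.* Let $N:=H-A^\dagger$.

(i) ⇒ (ii). By P3 and P4, each of $A^\top AH$ and $HAA^\top$ equals $A^\top H^\top A^\top$, which is $A^\top$ by P1.

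(ii) ⇒ (iii). The matrix $A^\dagger$ satisfies (i), and hence (ii). Subtracting the two instances of (ii), we get

$$0=\langle N,\ A^\top AN+NAA^\top\rangle=\|AN\|_F^2+\|NA\|_F^2 .$$

(iii) ⇒ (iv). From $AN=0$, we have $N=KZ$ for some $Z$. Then $KZA=NA=0$ gives $ZA=0$, so $Z=WL^\top$ for some $W$.

(iv) ⇒ (i). The matrix $A^\dagger$ satisfies (i), and adding $KWL^\top$ preserves (i). ∎

In particular, the system P1+P3+P4 has rank exactly $\beta$, as calculated in [MFL25]. The corresponding characterization of P1+P2+P3 also has a short proof.

**Theorem 4 ([MFL25, Thm. 9]).** *$H$ satisfies P1+P2+P3 if and only if $A^\top H^\top A^\top+HAA^\dagger=A^\top+H$.*

*Proof.* Let $Q:=AA^\dagger$, so that $Q=Q^\top=Q^2$ and $A^\top Q=A^\top$. The equation in the statement reads

$$A^\top H^\top A^\top-A^\top=H(I_m-Q).$$

Right multiplication by $Q$ fixes the left side and annihilates the right side. So the equation holds exactly when both sides vanish, that is, when P1 holds and $H=HQ$.

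These two conditions give $AH=AHAA^\dagger=Q$, and then P3 and P2 follow. Conversely, P1+P3 give $AH=H^\top A^\top=H^\top A^\top Q=AHQ=Q$, and then P2 says that $H=HQ$. ∎

## 4 Sharpness and hardness

### 4.1 Attaining the bound

We construct a matrix for which minimizing the 1-norm clears one $(n-r)\times(m-r)$ block of $H$ and no other entry. As in the examples of [XFLP21], we prescribe $A^\dagger$ rather than $A$.

**Theorem 5.** *For all $m,n,r$ with $1\le r\le\min\{m,n\}$, there is an $A\in\mathbb R^{m\times n}$ of rank $r$ for which (LP) has a unique optimal solution. This solution is extreme and has exactly $\beta$ nonzeros.*

*Proof.* Let $\delta:=1/(2m+2n)$, so that $r\delta\le1/4$. Define

$$X:=\delta J\in\mathbb R^{(m-r)\times r},\qquad Y:=\delta J\in\mathbb R^{(n-r)\times r},\qquad C:=I_r+J,$$

$$B:=\begin{bmatrix}I_r\\Y\end{bmatrix}C\begin{bmatrix}I_r&X^\top\end{bmatrix},\qquad A:=B^\dagger.$$

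Because $C$ is positive definite, $B$ has rank $r$, and hence so does $A$. Theorem 1 gives $A^\dagger=B$ and $A=AA^\top B^\top=B^\top A^\top A$. The matrices

$$K:=\begin{bmatrix}-Y^\top\\I_{n-r}\end{bmatrix},\qquad L:=\begin{bmatrix}-X^\top\\I_{m-r}\end{bmatrix}$$

satisfy $B^\top K=0$ and $BL=0$, so their columns are bases of the kernels of $A$ and $A^\top$. By Theorem 3, the solutions of P1+P3+P4 are the matrices $B+KWL^\top$, where

$$KWL^\top=\begin{bmatrix}Y^\top WX&-Y^\top W\\-WX&W\end{bmatrix}.\tag{1}$$

Let $G:=YCX^\top=\delta^2r(r+1)J$. Taking $W:=-G$ gives the solution

$$\bar H:=\begin{bmatrix}C-Y^\top GX&CX^\top+Y^\top G\\YC+GX&0\end{bmatrix}.$$

Every entry of $C$ is at least 1, and every entry of $Y^\top GX$ equals $\delta^4r(r+1)(m-r)(n-r)<1$. So all entries of $\bar H$ outside its zero block are positive, and $\|\bar H\|_0=\beta$.

Every other solution has the form $\bar H+KWL^\top$ with $W\ne0$. In (1), each off-diagonal block has 1-norm at most $r\delta\|W\|_1$, and the upper-left block has 1-norm at most $(r\delta)^2\|W\|_1$. The block $W$ is added where $\bar H$ is zero. Therefore

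$$\|\bar H+KWL^\top\|_1\ \ge\ \|\bar H\|_1+\left(1-\tfrac14-\tfrac14-\tfrac1{16}\right)\|W\|_1\ >\ \|\bar H\|_1 .$$

Finally, the objective value of a feasible point of (LP) is at least $\|H^+-H^-\|_1$, with equality exactly when $H^+$ and $H^-$ have disjoint supports. So $(\bar H,0)$ is the unique optimal solution of (LP), and hence it is extreme. ∎

### 4.2 Beating the bound

By Theorem 2, linear programming always finds a simultaneous universal solver with at most $\beta$ nonzeros. It is hard to decide whether one more entry can be saved. We reduce from PARTITION, which is NP-complete [Kar72]: given positive integers $a_1,\dots,a_k$, decide whether $\sum_i s_ia_i=0$ for some $s\in\{\pm1\}^k$.

**Theorem 6.** *Given a rational matrix $A$, it is NP-hard to decide whether some $H$ satisfying P1+P3+P4 has $\|H\|_0<\beta$, even when $n=2$ and $r=1$.*

*Proof.* Let $u\in\mathbb Q^m$ have no zero entry, and let $A:=[\,u\ \ u\,]$. Then $\beta=m+1$ and $A^\dagger=A^\top/(2\|u\|_2^2)$. By Theorem 3(iii), a matrix $H$ with rows $h_1^\top,h_2^\top$ satisfies P1+P3+P4 if and only if

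$$h_1+h_2=u/\|u\|_2^2,\qquad h_1^\top u=h_2^\top u=\tfrac12 .$$

The first condition forces a nonzero in every column of $H$. So $\|H\|_0<\beta$ means that each column $j$ contains the single nonzero $u_j/\|u\|_2^2$, in one of the two rows. By the second condition, such a solution exists exactly when some signed sum $\sum_j\pm u_j^2$ vanishes.

Given an instance of PARTITION, let $T:=4\sum_ia_i$. Take as the entries of $u$ the $m:=2k$ positive rationals

$$T^i+a_iT^{-i}\quad\text{and}\quad T^i-a_iT^{-i},\qquad i=1,\dots,k,$$

which have polynomial encoding length. If we give the squares of the $i$-th pair the signs $s_i$ and $t_i$, respectively, then the signed sum is

$$\sum_{i=1}^k(s_i+t_i)T^{2i}\ +\ \sum_{i=1}^k\left(2(s_i-t_i)a_i+(s_i+t_i)a_i^2T^{-2i}\right).$$

The first sum is an integer multiple of $T^2$. The $i$-th term of the second sum has absolute value at most $4a_i$, so that sum has absolute value at most $T<T^2$. Hence the total vanishes exactly when both sums do.

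The first sum vanishes exactly when $t=-s$. Indeed, if it vanished with $t\ne -s$, then at the least $i$ with $s_i+t_i\ne0$, the integer $T^2\ge16$ would divide $s_i+t_i=\pm2$. For $t=-s$, the second sum is $4\sum_is_ia_i$. So some signed sum vanishes if and only if the PARTITION instance has a solution. ∎

## 5 Outlook

Theorem 5 concerns the solver of least 1-norm. We do not know whether, for all $m,n,r$, there is a matrix for which *every* simultaneous universal solver has at least $\beta$ nonzeros. Also, because it starts from PARTITION, our reduction gives only weak NP-hardness. It would be interesting to settle strong NP-hardness, and to determine how well the least number of nonzeros can be approximated.
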